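\documentclass[a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\U}{\mathbb U}
\newcommand{\X}{\mathbb X}
\newcommand{\Sp}{\mathbb S}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\lE}{\underline{\mathcal E}}
\newcommand{\uE}{\overline{\mathcal E}}
\newcommand{\eps}{\epsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{A data-rate theorem for the excitation of control-affine systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Bilinear Koopman surrogates of control-affine systems can be built from local affine regressions, whose robustness depends on the smallest singular value of the inputs applied near each state. On a single trajectory, the plant decides which inputs meet which states. We determine exactly how much excitation it can destroy in this way. We consider discrete-time $C^1$ plants of any order, trajectories in a compact set, and the time average of the local excitation for long experiments and small clusters.
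For every bounded input with stationary ergodic statistics, the worst case over all initial states and all plants of expansion rate at most $R$ is a distortion-rate function of the input at rate $R$. For a scalar input with finitely many levels, it is positive if and only if the entropy rate exceeds $R$.
Over the plants for which every input admits a trajectory in the compact set, a white input is minimax optimal, even compared with feedback experiments designed for the known plant. The simplex design for $m$ inputs, which is optimal for static regression, can fail completely once $R>\log(1+1/m)$. For $R>0$ and a constraint ball of radius at most $\sqrt{m-3}$, the unique optimal white input is uniform on the sphere, and it retains at least the fraction $e^{-2R-1}$ of the static optimum. For white inputs we also give finite-sample bounds.
\end{abstract}

\maketitle

\section{Introduction}

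Whether an experiment will be informative should be decidable before the plant is known. For controllable linear systems, the fundamental lemma~\cite{Willems} achieves this. A rank condition on the input guarantees informative data for every plant of a given order and every initial state. The condition is also necessary~\cite{Shakouri}, and it has quantitative versions~\cite{Coulson}. For nonlinear systems, persistently exciting inputs may yield deficient data~\cite{DePersis}. Positive results are available for structured classes~\cite{Alsalti} and for finite analytic dictionaries~\cite{Boulle}, and informativity for a given dictionary can be certified after the experiment~\cite{Wu}.

Koopman surrogates with uniform error bounds~\cite{Bold} need a local form of excitation. The data are grouped into clusters of nearby states, and an affine function of the input is fitted in each cluster. Schmitz et al.~\cite{Schmitz} showed that the smallest singular value of the cluster's input matrix governs this step, and they found inputs that maximize it. These include the vertices of a regular simplex. Their designs presuppose that inputs can be assigned to clusters. On a trajectory, one can only assign inputs to times. This raises two questions. How much local excitation does a given signal guarantee? Which signal guarantees the most?

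In this article, we answer both questions exactly for the long-run average of the local excitation along trajectories in a compact set. The relevant parameter of the plant is its expansion rate $\Lambda$, which for a linear plant is the sum of the logarithms of the moduli of the unstable poles. An expanding plant can carry $\Lambda$ nats per step of information about inputs that have not yet been applied. It can use this information to sort the inputs into degenerate clusters. Our results are as follows.
\begin{itemize}
\item For an input with stationary ergodic statistics, the worst-case excitation over all plants with $\Lambda\le R$ is a distortion-rate function (Theorem~\ref{t:main}). For inputs with finitely many levels, this gives an entropy threshold (Corollary~\ref{c:levels}).
\item Over the plants in which the input is free, a white signal is minimax optimal. Feedback and knowledge of the plant do not improve the worst case (Theorem~\ref{t:minimax}).
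\item If the constraint set has an interior point, the optimal value is of order $e^{-2R}$. For balls of radius at most $\sqrt{m-3}$, we compute it and, for $R>0$, identify the unique optimal white input (Theorem~\ref{t:ball}).
\item For white inputs and uniform classes of plants of order $n$, order $r^{-n}$ samples suffice for clusters of radius $r$. Under a small-ball condition on the input, this yields bounds on the model error at all but a prescribed fraction of the samples (Theorem~\ref{t:finite}).
\end{itemize}

Several ingredients are known. Expansion rates give the data rates needed for stabilization~\cite{Nair} and observation~\cite{Matveev}, and Lemma~\ref{l:observer} adapts the observer construction behind the restoration entropy of~\cite{Matveev}. Prediction by exponentially many experts, or source coding with feed-forward, is studied in~\cite{Weissman,Venkat,Naiss}. Our martingale argument is that of log-optimal investment~\cite{Algoet}, and Lemma~\ref{l:cover} is Berger's type covering lemma~\cite{Berger}. That Lyapunov exponents limit the dependence of a random dynamical system on its future noise goes back to~\cite{Ledrappier,Crauel}. The case $R=0$ is akin to Agafonov's theorem on normal sequences and finite automata~\cite{Agafonov}. What is new, to our knowledge, is the identification of worst-case excitation with a distortion-rate function, the smooth plants showing that it is exact, and the solution of the resulting design problem.

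Section~\ref{s:problem} formulates the problem, Section~\ref{s:excitation} contains the main results, and Section~\ref{s:finite} treats finite data. Examples follow in Section~\ref{s:appl}. The longer proofs are in the Appendix.

\medskip
\textbf{Notation}: Logarithms are natural. We write $[a:b]=\{a,\dots,b\}$, $\|\cdot\|$ for the Euclidean and spectral norms, $\bar B_\eta(x)$ for closed balls, $\bar B_\eta=\bar B_\eta(0)$, and $u^{(i)}$ for the coordinates of $u$. The smallest eigenvalue of a symmetric matrix is $\lambda_1$, and $\sigma_{\min}^2(V):=\lambda_1(VV^\top)$. For $A\in\R^{n\times n}$ with singular values $\sigma_i$, let $\omega(A)=\prod_i\max\{1,\sigma_i\}$. This is the largest norm of an exterior power of $A$, so $\omega$ is submultiplicative. Measures are Borel probability measures, with the weak topology.

\section{Motivation and problem formulation}\label{s:problem}

\subsection{Clustered data from one trajectory}
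Let $\U\subset\R^m$, $m\ge1$, be nonempty and compact, and consider
\begin{equation}\label{e:sys}
x^+=F(x,u)=g_0(x)+G(x)u,\qquad x\in\R^n,\ u\in\U,
\end{equation}
with $g_0$ and $G$ of class $C^1$. Put $v(u)=(1,u^\top)^\top$. For a set $I$ of sample indices, let $V_I$ have the columns $v(u_t)$, $t\in I$. If the states $x_t$, $t\in I$, lie in a ball of radius $r$, then least squares recovers $[g_0\ G]$ at its center with an error of order $r\sqrt{|I|}/\sigma_{\min}(V_I)$. If $\U\subset\bar B_{r_u}$, then
\begin{equation}\label{e:static}
\sigma_{\min}^2(V_I)/|I|\le\min\{1,r_u^2/m\},
\end{equation}
with equality for the $m+1$ vertices of a regular simplex inscribed in the sphere of radius $r_u$; see \cite[Propositions 2.1 and 3.5]{Schmitz}.

For $m=r_u=1$, this optimal design consists of the levels $\pm1$. Apply any sequence of these levels to
\[
x^+=x^2-6+u .
\]
The inverse branch $x\mapsto u_t\sqrt{x+6-u_t}$ maps $[-4,4]$ into the interval $u_t[1,4]$. By compactness, there is a trajectory with $1\le|x_t|\le4$ and $\operatorname{sgn}x_t=u_t$ for all $t$. Every small cluster then sees only one level. The data are equally well explained by $x^+=x^2-6+\operatorname{sgn}x$, in which the input has no effect. No ordering of the levels, however random, excludes this.

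\subsection{Problem formulation: excitation margins}
A \emph{plant} is a system~\eqref{e:sys}, of any order $n$, together with a nonempty compact set $\X\subset\R^n$. A \emph{trajectory} is a finite or infinite sequence $(x_t,u_t)_{t\ge0}$ in $\X\times\U$ with $x_{t+1}=F(x_t,u_t)$. Let $\Omega_k$ be the maximum of
\[
\omega\big(D_xF(x_{k-1},u_{k-1})\cdots D_xF(x_0,u_0)\big)
\]
over all trajectories of length $k$, or $1$ if there are none. This sequence is submultiplicative, and the \emph{expansion rate} of the plant is
\[
\Lambda=\lim_{k\to\infty}\tfrac1k\log\Omega_k\in[0,\infty).
\]
The input is \emph{free} if every infinite sequence in $\U$ is the input of some trajectory. This holds if $\X$ is forward invariant, and also for hyperbolic linear systems with a sufficiently large ball $\X$. Let $\mathcal P_R$ be the class of plants with free input and $\Lambda\le R$.

An \emph{$r$-clustering} of the first $T$ samples is a partition of $[0:T-1]$ into sets $I$ such that each $\{x_t:t\in I\}$ lies in an open ball of radius $r$. The \emph{excitation} of a trajectory is
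\begin{gather*}
\cE_{r,T}=\max_{r\text{-clusterings}}\ \frac1T\sum_I\sigma_{\min}^2(V_I),\\
\lE=\inf_{r>0}\liminf_{T\to\infty}\cE_{r,T},\qquad
\uE=\inf_{r>0}\limsup_{T\to\infty}\cE_{r,T}.
\end{gather*}
Thus $\cE_{r,T}\in[0,1]$ is the average over the samples of the quotient in~\eqref{e:static}, for the best clustering. It is nondecreasing in $r$.

\medskip\noindent
\textbf{Design problem.} The \emph{margin} of an input sequence $u$ at rate $R$ is the infimum of $\lE$ over all plants in $\mathcal P_R$ and all their trajectories with input $u$. Compute the margin, and maximize it over $u$.
\medskip

Let $\Sp$ be the unit sphere in $\R^{m+1}$, and put
\[
\rho(\xi,u)=\langle\xi,v(u)\rangle^2,\qquad \bar\rho=\max_{u\in\U}\|v(u)\|^2 .
\]
Then $\sigma_{\min}^2(V_I)=\min_{\xi\in\Sp}\sum_{t\in I}\rho(\xi,u_t)$. If $\xi:\X\to\Sp$ is Lipschitz, we may test each cluster with the value of $\xi$ at one of its points. This gives
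\begin{equation}\label{e:test}
\uE\le\limsup_{T\to\infty}\frac1T\sum_{t<T}\rho(\xi(x_t),u_t).
\end{equation}
Excitation is therefore poor when the state predicts a hyperplane close to the current input.

\section{On excitation along a trajectory}\label{s:excitation}

\subsection{The margin of a given input}
For $\beta>0$ and measures $q$ on $\Sp$ and $\nu$ on $\U$, define
\[
h_{q,\beta}(u)=-\frac1\beta\log\int e^{-\beta\rho(\xi,u)}\,q(d\xi),\qquad
\gamma_\beta(\nu)=\min_q\int h_{q,\beta}\,d\nu .
\]
Let $\PP$ be the law of a stationary $\U$-valued process $(\mathsf u_t)_{t\in\mathbb Z}$, and let $\nu_t$ be the conditional law of $\mathsf u_t$ given $(\mathsf u_s)_{s<t}$. For $R\ge0$, set
\begin{equation}\label{e:D}
D_\PP(R)=\sup_{\beta>0}\Big\{\EE\,\gamma_\beta(\nu_0)-\frac R\beta\Big\}.
\end{equation}
If the process is \emph{white}, that is, i.i.d.\ with law $\nu$, we write $D_\nu$. This is the parametric form of Shannon's distortion-rate function for the loss $\rho$, and $D_\PP$ is its version conditioned on the past. Only the definition~\eqref{e:D} is used below.

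\begin{lemma}\label{l:basic}
\begin{enumerate}
\item[(a)] The family $\mathcal H$ of all $h_{q,\beta}$ is equicontinuous, with values in $[0,\bar\rho]$. The quantity $\|\nu-\nu'\|_{\mathcal H}=\sup_{h\in\mathcal H}|\int h\,d(\nu-\nu')|$ tends to zero as $\nu'\to\nu$. It bounds both $|\gamma_\beta(\nu)-\gamma_\beta(\nu')|$ and $|D_\nu(R)-D_{\nu'}(R)|$.
\item[(b)] If $q$ attains $\gamma_\beta(\nu)$, then $\int e^{\beta(h_{q,\beta}(u)-\rho(\xi,u))}\nu(du)\le1$ for all $\xi\in\Sp$.
\item[(c)] $\beta\gamma_\beta(\nu)\ge-\log\max_\xi\int e^{-\beta\rho(\xi,u)}\nu(du)$.
\item[(d)] $D_\PP$ is nonnegative, nonincreasing and convex. With $M(\nu)=\int vv^\top d\nu$, we have $D_\PP(0)=\EE\,\lambda_1(M(\nu_0))$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $|h_{q,\beta}(u)-h_{q,\beta}(u')|\le\max_\xi|\rho(\xi,u)-\rho(\xi,u')|$, so (a) follows from the Arzel\`a--Ascoli theorem. For (b), differentiate the objective along $(1-s)q+s\delta_\xi$ at $s=0$. Part (c) is Jensen's inequality. For (d), note that $D_\PP$ is a supremum of decreasing affine functions, and that
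\[
\int\rho\,dq-\tfrac12\beta\bar\rho^2\le h_{q,\beta}\le\int\rho\,dq .
\]
Hence $0\le\gamma_\beta(\nu)\le\lambda_1(M(\nu))$, and $\gamma_\beta(\nu)\to\lambda_1(M(\nu))$ uniformly as $\beta\to0$.
\end{proof}

A sequence $u$ is \emph{typical} for $\PP$ if, for every $K$, the empirical law of the windows $(u_t,\dots,u_{t+K-1})$, $t<T$, converges to the law of $(\mathsf u_0,\dots,\mathsf u_{K-1})$ as $T\to\infty$. If $\PP$ is ergodic, almost every realization is typical. The following data-rate theorem is our main result.

\begin{theorem}\label{t:main}
Let $u$ be typical for a stationary law $\PP$.
\begin{enumerate}
\item[(i)] For every plant and every trajectory with input $u$, we have $\lE\ge D_\PP(\Lambda)$.
\item[(ii)] Let $\PP$ be ergodic, $R\ge0$ and $\eps>0$. There are a $C^\infty$ plant in $\mathcal P_R$, with $\X$ forward invariant, and a trajectory with input $u$ such that $\uE\le D_\PP(R)+\eps$. If $\PP$ is white, the plant can be chosen with $n=1$.
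\end{enumerate}
In particular, if $\PP$ is ergodic, the margin of $u$ at rate $R$ equals $D_\PP(R)$.
\end{theorem}

\begin{remark}
As in the fundamental lemma, the margin is a worst case over initial states. If the initial state is fixed before a white input is drawn, then $u_t$ is independent of $x_t$, and the mechanism above is absent. It matters when one signal has to serve all initial states. It can also be forced by the requirement to stay in $\X$, as Theorem~\ref{t:minimax} and Section~\ref{s:linear} show. For inputs that are not white, the order of the plant in (ii) may depend on $\eps$.
\end{remark}

The proof rests on three preparatory lemmas. The first says that a plant can sort its inputs in only about $e^{T\Lambda}$ causal ways. A \emph{uniform class of rate $R$} is a family of plants with the same $n$ and $\X$ that has two properties. First, the maps $[g_0\ G]$ form a relatively compact subset of $C^1(Q)$, where $Q$ is a closed cube containing $\X+\bar B_1$. Second, $\Omega_k\le C_0e^{kR}$ for all $k$ and all members, with a common constant $C_0$. A single plant is a uniform class of any rate $R>\Lambda$. A \emph{causal labeling} with $d$ labels is a sequence of Borel maps $\iota_t:\U^t\to[1:d]$, $t<T$.

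\begin{lemma}\label{l:observer}
Let $\mathcal F$ be a uniform class of rate $R$, and let $\eps>0$. There is a constant $C$ such that, for all $r\in(0,1]$ and $T\ge1$, there is a set $\mathcal O$ of causal labelings with $d\le Cr^{-n}$ labels and
\[
\log|\mathcal O|\le Cr^{-n}+T(R+\eps)
\]
with the following property. For every trajectory of length $T$ of every plant in $\mathcal F$, there is $\iota\in\mathcal O$ such that the level sets of $t\mapsto\iota_t(u_0,\dots,u_{t-1})$ form an $r$-clustering.
\end{lemma}

The second lemma provides good sortings. It is stated for compact metric spaces $\mathbb A,\mathbb B$ in place of $\U,\Sp$, and for any continuous loss $\rho:\mathbb B\times\mathbb A\to[0,\bar\rho]$. The functions $\gamma_\beta$ and $D_\pi$ are defined as before, and Lemma~\ref{l:basic}(a) remains valid.

\begin{lemma}\label{l:cover}
Let $R\ge0$ and $\eps>0$. For all large $K$, there is a set of at most $e^{K(R+\eps)}$ words in $\mathbb B^K$ with the following property. For every $a\in\mathbb A^K$, with empirical law $\pi_a$, one of these words $b$ satisfies $\frac1K\sum_i\rho(b_i,a_i)\le D_{\pi_a}(R)+\eps$.
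\end{lemma}

The third lemma stores an arbitrary sequence of words in the initial state of a scalar plant.

\begin{lemma}\label{l:tape}
Let $K,N\ge1$. There are $f\in C^\infty(\R)$, $\chi>0$, a compact set $\mathbb J\subset\R$, and disjoint compact intervals $H_{i,c}\subset\mathbb J$, $i\in[0:K-1]$, $c\in[0:N-1]$, such that the system
\begin{equation}\label{e:tape}
z^+=f(z)+\chi u^{(1)}
\end{equation}
has the following properties.
\begin{enumerate}
\item[(a)] $\mathbb J$ is forward invariant, and $\prod_{t<k}\max\{1,|f'(z_t)|\}\le(10N)^{k/K+1}$ along every trajectory in $\mathbb J$.
\item[(b)] For every input and every sequence $(c_j)_{j\ge0}$ in $[0:N-1]$, there is $z_0$ such that $z_{jK+i}\in H_{i,c_j}$ for all $j$ and $i$.
\end{enumerate}
\end{lemma}

The proofs of these lemmas and of Theorem~\ref{t:main} are in the Appendix. By~\eqref{e:D}, $D_\PP(R)$ is positive if and only if $R$ is smaller than the \emph{critical rate}
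\[
R_c(\PP)=\sup_{\beta>0}\beta\,\EE\gamma_\beta(\nu_0).
\]

\begin{corollary}[Finitely many levels]\label{c:levels}
Let $\U_0\subset\U$ consist of $p\ge m+1$ points, any $m+1$ of which are affinely independent.
\begin{enumerate}
\item[(a)] If $\PP$ is a stationary law on $\U_0^{\mathbb Z}$ with entropy rate $H$, then
\[
H-\log m\le R_c(\PP)\le\min\{H,\log(p/m)\}.
\]
In particular, $R_c=H$ if $m=1$, and $R_c=\log(p/m)$ for white inputs that are uniform on $\U_0$.
\item[(b)] Let $R>\log(p/m)$. There are a scalar plant in $\mathcal P_R$ and a smooth map $\xi:\R\to\Sp$ such that every sequence in $\U_0$ is the input of a trajectory with $\langle\xi(x_t),v(u_t)\rangle=0$ for all $t$.
\end{enumerate}
\end{corollary}

In (b), the control-affine systems $F$ and $F+\langle\xi(x),v(u)\rangle$ produce the same data, although their coefficients differ by a unit vector at every state. For the simplex, the threshold is $\log(1+1/m)$.

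\begin{proof}
(a) Let $\nu$ be a law on $\U_0$ with Shannon entropy $H(\nu)$. Draw $u$ from $\nu$, and let $q$ be the law of a unit normal to $v(u)$. This $q$ gives $\beta\gamma_\beta(\nu)\le H(\nu)$. Next, draw a uniformly random $m$-element subset of $\U_0$, and let $q_0$ be the law of a unit vector normal to the corresponding $v(u)$. For every $u\in\U_0$, the set $\{\xi:\rho(\xi,u)=0\}$ has $q_0$-measure at least $m/p$. Hence $\beta\gamma_\beta(\nu)\le\log(p/m)$.

By affine independence and compactness, there is $c>0$ such that, for each $\xi$, at most $m$ points of $\U_0$ satisfy $\rho(\xi,u)<c$. Thus $\sum_{u\in\U_0}e^{-\beta h_{q,\beta}(u)}\le m+pe^{-\beta c}$ for every $q$. Gibbs' inequality gives $\beta\gamma_\beta(\nu)\ge H(\nu)-\log(m+pe^{-\beta c})$. Now use $\EE H(\nu_0)=H$ and let $\beta\to\infty$.

(b) Draw $N=\lceil(K\log p+1)(p/m)^K\rceil$ independent words from $q_0^{\otimes K}$. A given block in $\U_0^K$ has positive loss against all of them with probability at most $e^{-1}p^{-K}$. So there are words $b^0,\dots,b^{N-1}$ such that every block has zero loss against one of them. For large $K$, we have $\log(10N)\le KR$. Apply Lemma~\ref{l:tape}, and choose a smooth $\xi$ with $\xi=b^c_i$ on $H_{i,c}$. This is possible because $\Sp$ is connected.
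\end{proof}

\subsection{Optimal inputs}
By Lemma~\ref{l:basic}(a), the maximum $D^\star(R)=\max_\nu D_\nu(R)$ is attained. The minimax theorem gives
\[
W(\beta):=\min_\nu\max_\xi\int e^{-\beta\rho(\xi,u)}\nu(du)=\max_q\min_u\int e^{-\beta\rho(\xi,u)}q(d\xi).
\]
Using the optimal $\nu$ in Lemma~\ref{l:basic}(c), and the optimal $q$ in the definition of $\gamma_\beta$, we find $\max_\nu\beta\gamma_\beta(\nu)=-\log W(\beta)$. Therefore
\begin{equation}\label{e:Dstar}
D^\star(R)=\sup_{\beta>0}\frac{-\log W(\beta)-R}\beta .
\end{equation}

\begin{theorem}[Minimax design]\label{t:minimax}
Let $R\ge0$. For every $\eps>0$, there is a $C^\infty$ plant in $\mathcal P_R$ with $n=3$ such that \emph{all} its infinite trajectories satisfy $\uE\le D^\star(R)+\eps$. Consequently,
\begin{equation}\label{e:minimax}
\max_u\ \inf_{\text{plants in }\mathcal P_R}\ \inf_{\text{trajectories with input }u}\lE
\;=\;\inf_{\text{plants in }\mathcal P_R}\ \sup_{\text{trajectories}}\uE\;=\;D^\star(R).
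\end{equation}
The maximum is attained by every sequence that is typical for a white input whose law $\nu$ satisfies $D_\nu(R)=D^\star(R)$.
\end{theorem}

On the left of~\eqref{e:minimax}, one signal is fixed in advance for all plants and initial states. In the middle, the experimenter knows the plant and chooses the whole trajectory. This covers every adaptive or randomized experiment that keeps the state in $\X$. The proof is in the Appendix.

To evaluate $D^\star$, we use the small-ball condition
\begin{equation}\label{e:slab}
\int e^{-\beta\rho(\xi,u)}\nu(du)\le(\kappa\beta)^{-1/2}\qquad\text{for all }\xi\in\Sp,\ \beta>0 .
\end{equation}
It holds with some $\kappa>0$ whenever $\nu$ has a bounded density. Indeed, if the last $m$ coordinates of $\xi$ are small, then $\rho(\xi,\cdot)\ge1/4$ on $\U$. Otherwise, $\langle\xi,v(u)\rangle$ has a density that is bounded independently of $\xi$.

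\begin{theorem}\label{t:ball}
\begin{enumerate}
\item[(i)] If $\U\subset\bar B_{r_u}$, then $D^\star(R)\le\frac{r_u^2}me^{-2R}$. If $\nu$ satisfies~\eqref{e:slab}, then $D_\nu(R)\ge\frac\kappa2e^{-2R-1}$.
\item[(ii)] Let $\U=\bar B_{r_u}$ with $0<r_u^2\le m-3$, and let $\nu^\star$ be uniform on the boundary sphere. Then $\nu^\star$ satisfies~\eqref{e:slab} with $\kappa=2r_u^2/m$, and
\[
D^\star(R)=D_{\nu^\star}(R)=\sup_{\beta>0}\frac{-\log{}_1F_1(\frac12;\frac m2;-\beta r_u^2)-R}{\beta}\ \ge\ \frac{r_u^2}m\,e^{-2R-1}.
\]
If $R>0$, then $\nu^\star$ is the only law with $D_\nu(R)=D^\star(R)$.
\end{enumerate}
\end{theorem}

Here ${}_1F_1$ is Kummer's function. Part (ii) includes the unit ball for all $m\ge4$. By Lemma~\ref{l:basic}(d), every centered tight frame on the sphere is optimal at $R=0$. Any positive expansion rate removes all finite designs from the optimal set.

\begin{proof}
(i) Given $\nu$, choose $i$ with $\int(u^{(i)})^2d\nu\le r_u^2/m$. Let $y$ be a centered Gaussian variable with variance $(e^{2R}-1)/(2\beta)$, and let $q$ be the law of $(-y,e_i)/\sqrt{1+y^2}$. Then $\rho(\xi,u)\le(u^{(i)}-y)^2$, and the Gaussian integral gives
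\[
h_{q,\beta}(u)\le R/\beta+e^{-2R}(u^{(i)})^2 .
\]
This proves the upper bound. For the lower bound, use Lemma~\ref{l:basic}(c) with $\kappa\beta=e^{2R+1}$.

(ii) For a unit vector $\eta\in\R^m$, the variable $\langle\eta,u\rangle$ has under $\nu^\star$ a density $\phi(t)$ proportional to $(1-t^2/r_u^2)_+^{(m-3)/2}$. Put
\[
\psi(\beta)=\int e^{-\beta t^2}\phi(t)\,dt={}_1F_1(\tfrac12;\tfrac m2;-\beta r_u^2).
\]
Since $r_u^2\le m-3$, the even function $w(t)=e^{t^2/2}\phi(t)$ is nonincreasing on $[0,\infty)$. Let $\xi=(a,b\eta)$ with $a^2+b^2=1$, and put $y=1+2\beta b^2\le Y=1+2\beta$. Completing the square gives, for some $t_0$,
\begin{align*}
\int e^{-\beta\rho(\xi,u)}d\nu^\star
&=e^{-\beta a^2/y}\int e^{-y(t+t_0)^2/2}w(t)\,dt
\le e^{-\beta a^2/y}\int e^{-yt^2/2}w(t)\,dt\\
&\le e^{-(Y/y-1)/2}\sqrt{Y/y}\int e^{-Yt^2/2}w(t)\,dt\le\psi(\beta).
\end{align*}
The first inequality holds because a convolution of even unimodal functions is largest at zero. The second uses $w(s/\sqrt y)\le w(s/\sqrt Y)$, and the third uses $\log s\le s-1$.

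Conversely, let $q^\star$ be uniform on the set $\{(0,\eta):\|\eta\|=1\}$. Then $e^{-\beta h_{q^\star,\beta}(u)}\ge\psi(\beta)$ on $\U$, with equality only on the sphere. Hence $W=\psi$, and $\beta\gamma_\beta(\nu^\star)=-\log\psi(\beta)$ for all $\beta$. Now~\eqref{e:Dstar} gives the formula. Moreover,
\[
\psi(\beta)\le\phi(0)\sqrt{\frac\pi\beta}=\frac{\Gamma(m/2)}{\Gamma((m-1)/2)\,r_u\sqrt\beta}\le\sqrt{\frac m{2r_u^2\beta}},
\]
which gives~\eqref{e:slab} and the lower bound.

For uniqueness, let $R>0$ and $D_\nu(R)=D^\star(R)$. The continuous function $\beta\mapsto\gamma_\beta(\nu)-R/\beta$ is at most $(-\log\psi(\beta)-R)/\beta$. The latter tends to $-\infty$ as $\beta\to0$ and to $0$ as $\beta\to\infty$. Since $D^\star(R)>0$, the supremum defining $D_\nu(R)$ is attained at some $\beta$, and there $\beta\gamma_\beta(\nu)=-\log\psi(\beta)$. So $\nu$ is carried by the sphere, and $q^\star$ is a minimizer.

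By Lemma~\ref{l:basic}(b), $\int e^{-\beta\rho(\xi,u)}d\nu\le\psi(\beta)$ for all $\xi$. Averaging over $q^\star$ shows that equality holds at every $\xi=(0,\eta)$. At these maxima, the derivative in the direction of the first coordinate vanishes. Thus
\[
\int\langle\eta,u\rangle^je^{-\beta\langle\eta,u\rangle^2}\,d(\nu-\nu^\star)=0\qquad\text{for }j\in\{0,1\}\text{ and all unit }\eta .
\]
Let $k\ge0$, $j\equiv k\bmod2$, and $s=\beta r_u^2$. By the formulas of Funk--Hecke and Rodrigues, the $j$th kernel acts on spherical harmonics of degree $k$ as a nonzero multiple of
\[
\int_{-1}^1\frac{d^k}{dt^k}\big[t^je^{-st^2}\big](1-t^2)^{k+(m-3)/2}dt .
\]
Termwise integration shows that this is a nonzero multiple of ${}_1F_1(\frac{k+j+1}2;k+\frac m2;-s)$, which is positive by Euler's integral representation. So $\nu-\nu^\star$ annihilates all spherical harmonics, and $\nu=\nu^\star$.
\end{proof}

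\section{Finite data and error bounds}\label{s:finite}

Bilinear EDMD with flexible sampling assembles its data matrices from estimates of $g_0$ and $G$; see \cite[Remark 4.3]{Schmitz}. We now bound the error of such estimates from one finite experiment. The same input record serves a whole class of plants and all initial states.

\begin{theorem}\label{t:finite}
Let $\mathcal F$ be a uniform class of rate $R$, let $u_0,\dots,u_{T-1}$ be i.i.d.\ with law $\nu$, and let $\eps>0$ and $\mu\in(0,1)$. There is a constant $C$, depending only on $\mathcal F,\U,\nu,\eps,\mu$ and, in (ii), on $\kappa$, with the following property. If $r\in(0,1]$, $\alpha\in(0,1)$ and
\[
T\ge C\big(r^{-n}+\log(1/\alpha)\big),
\]
then each of the following statements holds with probability at least $1-\alpha$, simultaneously for all plants in $\mathcal F$ and all their trajectories with this input.
\begin{enumerate}
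\item[(i)] $\cE_{r,T}\ge D_\nu(R)-\eps$.
\item[(ii)] If $\nu$ satisfies~\eqref{e:slab}, there is an $r$-clustering in which all but at most $\mu T$ samples lie in clusters with
\[
\frac{\sigma_{\min}^2(V_I)}{|I|}\ge\tau:=\frac\kappa{4e}\,e^{-2(R+\eps)/\mu}.
\]
\end{enumerate}
\end{theorem}

The proof is in the Appendix. The exponent of $r$ is $n$ rather than $n+m$ because a control-affine plant is described by functions of the state alone.

\begin{corollary}[Model error]
Suppose that the conclusion of Theorem~\ref{t:finite}(ii) holds. Let $\hat g_0+\hat Gu$ be any model such that $\Delta=[g_0-\hat g_0\ \ G-\hat G]$ is $L$-Lipschitz on $\X$ and $\|\Delta(x_t)v(u_t)\|\le r_\varepsilon$ for all $t<T$. Then
\[
\|\Delta(x_t)\|\le\tau^{-1/2}\big(r_\varepsilon+2L\sqrt{\bar\rho}\,r\big)
\]
for all but at most $\mu T$ indices $t$. The same bound, increased by $Lh$, holds at every $x\in\X$ such that $\bar B_h(x)$ contains more than $\mu T$ samples.
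\end{corollary}
\begin{proof}
We argue as in \cite[Proposition 2.1]{Schmitz}. If $s$ and $t$ lie in the same cluster $I$, then $\|\Delta(x_t)v(u_s)\|\le r_\varepsilon+2L\sqrt{\bar\rho}\,r$. Combine this with $\|\Delta(x_t)\|\,\sigma_{\min}(V_I)\le\|\Delta(x_t)V_I\|$. The last claim follows from the Lipschitz bound.
\end{proof}

For exact data and fixed $\alpha$, we may take $r$ of order $T^{-1/n}$. The error is then $O(T^{-1/n})$ at all but the fraction $\mu$ of the samples.

\section{Applications}\label{s:appl}

\subsection{An unstable linear plant}\label{s:linear}
The extremal plants in the Appendix are built for the purpose, but the law $e^{-2R}$ already appears in the simplest unstable system. Let $m=1$, $\U=[-r_u,r_u]$, and $x^+=ax+u$ with $a>1$, on $\X=\{|x|\le r_u/(a-1)\}$. Then $\Lambda=\log a$. The input is free, with $x_t=-\sum_{j\ge0}a^{-j-1}u_{t+j}$. Every trajectory satisfies
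\[
a^2\big(u_t+(a-a^{-1})x_t\big)^2=u_t^2+(a^2-1)(x_{t+1}^2-x_t^2).
\]
This is the all-pass identity familiar from stabilization under power constraints~\cite{Braslavsky}. Sum it over $t$, and apply~\eqref{e:test} with $\xi(x)$ proportional to $((a-a^{-1})x,1)$. We obtain $\uE\le r_u^2e^{-2\Lambda}$ for every experiment that stays in $\X$, whatever feedback it uses. By Theorems~\ref{t:main} and~\ref{t:ball}(i), a uniform white input achieves this order on every nonlinear plant with the same rate. The constant depends only on $r_u$.

\subsection{Common test signals}
An Euler discretization $F=x+\Delta t\,f(x,u)$ with $\|D_xf\|\le L$ on $\X\times\U$ has $\Lambda\le nL\Delta t$. Simplex vertices applied in i.i.d.\ uniform order therefore guarantee positive excitation if $nL\Delta t<\log(1+1/m)$.

A scalar random binary signal that holds each fair bit for $k$ samples has entropy rate $k^{-1}\log2$. Its margin is positive if and only if $kR<\log2$.

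For periodic signals and sampled multisines, the past determines the present. Then $\nu_0$ is a point mass, and the margin is zero for every $R\ge0$. This concerns plants of unrestricted order, so it is consistent with the fundamental lemma.

\section{Conclusions}
The average local excitation that a stationary ergodic input guarantees along a bounded trajectory is its distortion-rate function, evaluated at the expansion rate. At rate zero, optimal design reduces to the static problem of~\cite{Schmitz}. At positive rates, the entropy of the input matters as well as its geometry. Finite designs have a finite critical rate, whereas white inputs with a bounded density have a margin of order $e^{-2R}$. Our results assume measured states and no process noise. They concern the region that the trajectory visits, and they do not assert that it covers $\X$.

\section{Appendix}

We first prove the three preparatory lemmas, and then Theorems~\ref{t:main}, \ref{t:minimax} and~\ref{t:finite}.

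\begin{proof}[Proof of Lemma~\ref{l:observer}]
Choose $k$ such that $N:=\lceil(14\sqrt n)^nC_0e^{kR}\rceil\le e^{k(R+\eps)}$. Let $L\ge1$ be a common Lipschitz constant of the maps $F(\cdot,u)$ on $Q$. Write $\varphi_s(x,w)$ for the state reached from $x$ in $s$ steps under the input $w$. Put $\delta=r/4$ and $\eta=c\delta$, where $c\le1/(4L^k)$.

Consider a trajectory of length $k$ with initial state $x$ and input $w$, and let $A=D_x\varphi_k(x,w)$. Orbits starting in $\bar B_{2\eta}(x)$ stay within $\delta/2$ of this trajectory for $k$ steps. The derivatives are equicontinuous on $Q$, so we can choose $c$, depending only on $\mathcal F$ and $k$, such that
\begin{equation}\label{e:lin}
\varphi_k(\bar B_{2\eta}(x),w)\subset\varphi_k(x,w)+A\bar B_{2\eta}+\bar B_\eta .
\end{equation}

A uniformly bounded, uniformly Lipschitz family of functions on $Q$ has a $\varrho$-net in the supremum norm with logarithmic cardinality $O(\varrho^{-n})$; see~\cite{KT}. Apply this to $[g_0\ G]$. We obtain $\mathcal N\subset\mathcal F$ with $\log|\mathcal N|\le Cr^{-n}$ such that each $F\in\mathcal F$ is within $\eta/(kL^k)$ of some $\tilde F\in\mathcal N$ on $Q\times\U$. By induction, the orbits of $F$ and $\tilde F$ from any point of $\bar B_{2\eta}(x)$ remain in $Q$ and differ by at most $\eta$ for $k$ steps.

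Let $Z=\eta n^{-1/2}\mathbb Z^n$, with a fixed enumeration. For $z\in Z$ and $w\in\U^k$, let $S(z,w)$ be the finite set of points of $Z$ within $2\eta$ of $\tilde\varphi_k(\bar B_\eta(z),w)$. For fixed $z$ and $z'$, the condition $z'\in S(z,w)$ is closed in $w$. If $\|z-x\|\le\eta$, then $S(z,w)$ contains every point of $Z$ within $\eta$ of $\varphi_k(x,w)$. By~\eqref{e:lin}, it is contained in $\varphi_k(x,w)+A\bar B_{2\eta}+\bar B_{4\eta}$. The lattice cubes centered at its points thus lie in a box with half-sides $\eta(2\sigma_i+5)$, where $\sigma_i$ are the singular values of $A$. Comparing volumes gives
\[
|S(z,w)|\le(14\sqrt n)^n\omega(A)\le N .
\]

An \emph{observer} is specified by $\tilde F\in\mathcal N$, a point $z_0\in Z\cap(\X+\bar B_\eta)$, and indices $i_1,\dots,i_{\lfloor T/k\rfloor}\in[1:N]$. Let $w_j$ be the $j$th input block of length $k$. The observer takes as $z_{j+1}$ the $i_{j+1}$th element of $S(z_j,w_j)$, or $0$ if there is none. It sets
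\[
\hat x_{jk+s}=\tilde\varphi_s(z_j,w_j),\qquad 0\le s<k .
\]
Each $\hat x_t$ is a Borel function of $u_0,\dots,u_{t-1}$. The logarithm of the number of observers is at most $Cr^{-n}+T(R+\eps)$, after enlarging $C$. By the above, every trajectory has an observer with $\|z_j-x_{jk}\|\le\eta$ whenever $jk<T$. For this observer, $\|\hat x_t-x_t\|\le L^k\eta+\eta\le\delta$.

Finally, fix a $\delta$-net of $\X$ with $d\le Cr^{-n}$ points. Let $\iota_t$ be the first index of a net point nearest to $\hat x_t$. Then $x_t$ is within $3\delta<r$ of that point.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:cover}]
Rounding both alphabets to fine finite nets changes the loss, and hence $\gamma_\beta$ and $D_\pi$, by an arbitrarily small uniform amount. So we may assume that $\mathbb A$ and $\mathbb B$ are finite.

Fix a law $\pi$ on $\mathbb A$, and put $D=D_\pi(R)$. For a transition kernel $P(b|a)$, let $I(P)$ be the mutual information and $d(P)$ the expected loss. The set
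\[
\mathcal K=\{(R',D'):I(P)\le R'\text{ and }d(P)\le D'\text{ for some }P\}\subset[0,\infty)^2
\]
is closed and convex. Suppose that $(R,D)\notin\mathcal K$. Then a linear functional with nonnegative coefficients separates the two strictly. After a small perturbation, both coefficients are positive. So, for some $\beta>0$, we have $I(P)+\beta d(P)>R+\beta D$ for all $P$. Now let $q$ attain $\gamma_\beta(\pi)$, and take $P(b|a)=q(b)e^{\beta(h_{q,\beta}(a)-\rho(b,a))}$. Then
\[
I(P)+\beta d(P)\le\EE\log\frac{P(b|a)}{q(b)}+\beta d(P)=\beta\gamma_\beta(\pi)\le R+\beta D,
\]
a contradiction. Hence some $P$ satisfies $I(P)\le R$ and $d(P)\le D$. Let $\bar q$ be its output law.

Let $a\in\mathbb A^K$ have empirical law $\pi$, and draw $b_i$ independently from $P(\cdot|a_i)$. Since $s\log^2s\le1$ on $[0,1]$, the sum $\sum_i\log(P(b_i|a_i)/\bar q(b_i))$ has variance at most $4K|\mathbb B|$. By Chebyshev's inequality, with probability at least $1/2$ this sum is at most $K(R+\eps/2)$ and the total loss is at most $K(D+\eps)$. This holds for all large $K$, uniformly in $\pi$ and $a$.

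A word drawn from $\bar q^{\otimes K}$ therefore has loss at most $K(D+\eps)$ with probability at least $\frac12e^{-K(R+\eps/2)}$. By a union bound, $\lceil2(K\log|\mathbb A|+1)e^{K(R+\eps/2)}\rceil$ independent words serve all $a$ with empirical law $\pi$, with positive probability. There are at most $(K+1)^{|\mathbb A|}$ empirical laws, and we take the union of the corresponding sets of words.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:tape}]
Choose $\chi$ such that $|\chi u^{(1)}|\le1/(16NK)$ on $\U$. Let $\mathbb J$ be the union of the disjoint intervals
\[
J_i=10i+[-2-i/K,\,2+i/K],\qquad i\in[0:K-1].
\]
Put $f(z)=z+10$ on $J_i$ for $i<K-1$, and $f(z)=\frac32\sin(2\pi Nz)$ on $J_{K-1}$. Extend $f$ smoothly to $\R$. The system maps each $J_i$ into the next interval, cyclically. Since $f'=1$ on all intervals but the last, where $|f'|\le3\pi N$, part (a) follows.

Define
\[
H_c=\Big[\frac{c-1/4}N,\frac{c+1/4}N\Big],\qquad
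H_{i,c}=10i+\Big[\frac{c-5/16}N,\frac{c+5/16}N\Big].
\]
In fewer than $K$ steps, the input contributes a displacement of at most $1/(16N)$. An orbit starting in $H_c$ thus lies in $H_{i,c}$ after $i<K$ steps. After $K$ steps, the two endpoints of $H_c$ have images of opposite sign and of modulus at least $\frac32\cos(\pi/8)-\frac1{16}>1$. So, for every input block, the image of $H_c$ contains $[-1,1]$, and hence every $H_{c'}$. Backward induction realizes every finite sequence $(c_j)$, and compactness gives (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}(i)]
We begin with an estimate for a uniform class of rate $R$. Fix $\eps,\beta>0$, $r\in(0,1]$ and $T$, and take $\mathcal O$ and $d$ from Lemma~\ref{l:observer}. Choose a finite set $\Sp_0\subset\Sp$ such that each $\rho(\xi,\cdot)$ is uniformly within $\eps$ of some $\rho(\xi',\cdot)$ with $\xi'\in\Sp_0$. For $w\in\U^T$, put
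\[
\ell_T(w)=\min_{\iota\in\mathcal O}\ \min_{\zeta\in\Sp_0^d}\ \sum_{t<T}\rho(\zeta_{\iota_t},w_t),\qquad \iota_t=\iota_t(w_0,\dots,w_{t-1}).
\]
Every trajectory of length $T$ with input $w$ satisfies
\begin{equation}\label{e:sort}
T\cE_{r,T}\ge\ell_T(w)-\eps T .
\end{equation}

By the measurable maximum theorem, there is a minimizer $q_t$ for $\gamma_\beta(\nu_t)$ that depends measurably on $\nu_t$. Put $h_t=h_{q_t,\beta}(\mathsf u_t)$, so that $\EE h_t=\EE\gamma_\beta(\nu_0)$. For fixed $(\iota,\zeta)$, the vector $\zeta_{\iota_t}$ is determined by the past of $\mathsf u_t$. By Lemma~\ref{l:basic}(b), the products $\prod_te^{\beta(h_t-\rho(\zeta_{\iota_t},\mathsf u_t))}$ form a supermartingale. Summing over $(\iota,\zeta)$, we obtain
\begin{equation}\label{e:mart}
\EE\exp\Big(\beta\Big[\sum_{t<T}h_t-\ell_T(\mathsf u)\Big]\Big)\le|\mathcal O||\Sp_0|^d\le\exp\big(Cr^{-n}+T(R+\eps)\big),
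\end{equation}
where $C$ does not depend on $r$ or $T$.

Now take a single plant and $R=\Lambda+\eps$. For $w\in\U^K$, let $\Phi_K(w)$ be the infimum of $\cE_{r,K}$ over the trajectories of length $K$ with input $w$. Set $\Phi_K(w)=\bar\rho$ if there are none. These trajectories form a compact set as $w$ varies, and being an $r$-clustering is an open condition. Hence $\Phi_K$ is lower semicontinuous. By~\eqref{e:sort}, \eqref{e:mart} and Jensen's inequality,
\[
\EE\Phi_K(\mathsf u_0,\dots,\mathsf u_{K-1})\ge\EE\gamma_\beta(\nu_0)-\frac{\Lambda+2\eps}\beta-\frac{Cr^{-n}}{\beta K}-\eps .
\]

Clusterings of disjoint time blocks can be combined, with any remaining samples as singletons. Do this for each of the $K$ ways of aligning consecutive blocks of length $K$, and average. For every trajectory with input $u$, we get
\[
\cE_{r,T}\ge\frac1T\sum_{t=0}^{T-K}\Phi_K(u_t,\dots,u_{t+K-1}).
\]
Typicality and lower semicontinuity give $\liminf_T\cE_{r,T}\ge\EE\Phi_K$. Let $K\to\infty$ and then $\eps\to0$, and take the supremum over $\beta$. The result holds for every $r\in(0,1]$, which proves (i).
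\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}(ii)]
It suffices to obtain the bound with a fixed multiple of $\eps$.

\emph{Step 1: finitely many contexts.} Take a dyadic grid in $\R^m$, translated so that the faces of all its cubes are null sets for the law of $\mathsf u_0$. The \emph{context} $s(w)$ of $w\in\U^l$ is the list of the cubes of level $l$ that contain its entries. It takes values in a finite set $S$. Let $p_s$ be the probability that $(\mathsf u_{-l},\dots,\mathsf u_{-1})$ has context $s$, and let $\nu^s$ be the conditional law of $\mathsf u_0$ given this event.

As $l\to\infty$, the contexts generate increasing $\sigma$-algebras that exhaust the past. By martingale convergence, the conditional laws tend to $\nu_0$ almost surely. By Lemma~\ref{l:basic}(a) and dominated convergence, we can fix $l$ such that
\begin{equation}\label{e:context}
\sum_sp_s\gamma_\beta(\nu^s)\le\EE\gamma_\beta(\nu_0)+\eps\qquad\text{for all }\beta>0 .
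\end{equation}
If $\PP$ is white, take $l=0$ and a single context. Put $w_t=(u_{t-l},\dots,u_{t-1})$, with $u_t:=u_0$ for $t<0$, and $a_t=(s(w_t),u_t)$.

\emph{Step 2: coding the input.} Assume that $R>0$. By convexity, $D_\PP$ is continuous at $R$. Choose $R_1\in(0,R)$ with $D_\PP(R_1)\le D_\PP(R)+\eps$. Let $\mathbb A=S\times\U$ and $\mathbb B=\Sp^S$, with the loss $\rho(b(s),u)$. Let $\pi$ be the joint law of the context and $\mathsf u_0$. Using product measures on $\mathbb B$ and~\eqref{e:context}, we get $D_\pi(R_1)\le D_\PP(R)+2\eps$.

Let $\pi_j$ be the empirical law of the block $(a_{jK},\dots,a_{jK+K-1})$. We claim that, for all large $K$,
\begin{equation}\label{e:blocks}
\limsup_{J\to\infty}\frac1J\sum_{j<J}\|\pi_j-\pi\|_{\mathcal H}\le\eps ,
\end{equation}
where $\mathcal H$ now refers to $\mathbb A$ and $\mathbb B$. By the ergodic theorem, there is $K_0$ such that the empirical law of $K_0$ consecutive letters has expected distance at most $\eps/2$ from $\pi$. This distance is a bounded, almost everywhere continuous function of $K_0+l$ consecutive inputs. Its time average along $u$ therefore converges to its expectation. Moreover, $\pi_j$ is within $2\bar\rho K_0/K$ of the mean of the empirical laws of the $K$ windows of length $K_0$ that start in block $j$. The triangle inequality gives~\eqref{e:blocks}.

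For large $K$, Lemma~\ref{l:cover} provides words $b^0,\dots,b^{N-1}\in\mathbb B^K$ with $\log(10N)\le KR$, and indices $c_j$ such that block $j$ has average loss at most $D_{\pi_j}(R_1)+\eps$ against $b^{c_j}$. For $t=jK+i$, put $\xi_t=b^{c_j}_i(s(w_t))$. By~\eqref{e:blocks} and Lemma~\ref{l:basic}(a),
\begin{equation}\label{e:loss}
\limsup_{T\to\infty}\frac1T\sum_{t<T}\rho(\xi_t,u_t)\le D_\PP(R)+4\eps .
\end{equation}

\emph{Step 3: the plant.} The state is $(z,w)\in\X=\mathbb J\times\U^l$. Here $z$ obeys~\eqref{e:tape}, and $w$ is a shift register holding the last $l$ inputs. This plant is smooth and control-affine, and $\X$ is forward invariant. Its Jacobian is block diagonal, and the shift has norm at most one. By Lemma~\ref{l:tape}(a), $\Lambda\le K^{-1}\log(10N)\le R$. Choose $z_0$ as in Lemma~\ref{l:tape}(b) for the sequence $(c_j)$.

Let $2r$ be smaller than all gaps between the intervals $H_{i,c}$. All samples of a cluster $I$ then have the same pair $(i,c)$. If they also have the same context, then $\xi_t$ is constant on $I$, and $\sigma_{\min}^2(V_I)\le\sum_{t\in I}\rho(\xi_t,u_t)$. Otherwise, we use $\sigma_{\min}^2(V_I)\le|I|$. In this case all $w_t$, $t\in I$, lie in the closed set $Z_r$ of points within distance $2r$ of two different context cells.

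By typicality, the upper frequency of $w_t\in Z_r$ is at most the probability of $Z_r$. As $r\to0$, this tends to zero, because the cell boundaries are null sets. Together with~\eqref{e:loss}, we obtain $\uE\le D_\PP(R)+4\eps$.

If $R=0$, replace~\eqref{e:tape} by $z^+=0$ on $\{0\}$, so that $\Lambda=0$. Let $\xi_t$ be a fixed unit eigenvector for the smallest eigenvalue of $M(\nu^{s(w_t)})$, or an arbitrary fixed unit vector if that context has probability zero. The average loss converges to $\sum_sp_s\lambda_1(M(\nu^s))$. This is at most $D_\PP(0)+\eps$, as we see by letting $\beta\to0$ in~\eqref{e:context}. The clustering argument is unchanged.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:minimax}]
First let $R=0$. Since $\lambda_1$ is superadditive, every trajectory satisfies $\cE_{r,T}\le\lambda_1(M(\hat\nu_T))\le D^\star(0)$, where $\hat\nu_T$ is the empirical law of the inputs. So the plant $x^+=0$ will do.

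Now let $R>0$. By~\eqref{e:Dstar}, $D^\star$ is convex. Choose $R_1\in(0,R)$ with $D^\star(R_1)\le D^\star(R)+\eps$, and put $D_1=D^\star(R)+2\eps$. For large $K$, Lemma~\ref{l:cover} gives words $b^0,\dots,b^{N-1}\in\Sp^K$ with $\log(10N)\le KR$ such that \emph{every} block in $\U^K$ has total loss at most $KD_1$ against one of them. Take the system of Lemma~\ref{l:tape}, and a smooth map $\xi:\R\to\Sp$ with $\xi=b_i^c$ on $H_{i,c}$. Choose $\theta\in(0,1)$ with $2K\theta D_1\le\eps$, and define
\begin{gather*}
z^+=f(z)+\chi u^{(1)},\qquad y^+=\langle\xi(z),v(u)\rangle,\qquad a^+=(1-\theta)a+\theta y^2,\\
\X=\mathbb J\times[-\sqrt{\bar\rho},\sqrt{\bar\rho}\,]\times[0,D_1+\eps].
\end{gather*}
This plant is smooth and control-affine.

\emph{Rate.} The Jacobian is bounded on $\X\times\U$ and lower triangular, with diagonal $(f'(z),0,1-\theta)$. Conjugation by $\operatorname{diag}(1,s,s^2)$ makes its off-diagonal part $O(s)$. So $\omega$ of the conjugated Jacobian is at most $(1+Cs)\max\{1,|f'(z)|\}$. Conjugation changes $\Omega_k$ by at most a factor independent of $k$. Using Lemma~\ref{l:tape}(a) and letting $s\to0$, we get $\Lambda\le R$.

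\emph{The input is free.} Given $u$, choose for each block an index $c_j$ with loss at most $KD_1$. Take $z_0$ from Lemma~\ref{l:tape}(b), and $y_0=a_0=0$. Any $j$ consecutive values $y_t^2$ come from at most $j/K+2$ blocks, so their sum is at most $(j+2K)D_1$. With $y_t:=0$ for $t<0$, summation by parts gives
\[
a_t=\theta^2\sum_{j\ge1}(1-\theta)^{j-1}\sum_{i=1}^{j}y_{t-i}^2\le D_1(1+2K\theta)\le D_1+\eps .
\]
The state therefore stays in $\X$.

\emph{Excitation.} Along any infinite trajectory in $\X$, we have
\[
\theta\sum_{t<T}y_t^2=a_T-a_0+\theta\sum_{t<T}a_t .
\]
Since $y_{t+1}^2=\rho(\xi(z_t),u_t)$, inequality~\eqref{e:test} gives $\uE\le D_1+\eps=D^\star(R)+3\eps$. This proves the first claim, as $\eps$ is arbitrary.

It follows that the middle term of~\eqref{e:minimax} is at most $D^\star(R)$. Because the input is free for every plant in $\mathcal P_R$, the margin of any $u$ is at most the middle term. By Theorem~\ref{t:main}(i), a typical sequence of an optimal white input has margin at least $D^\star(R)$.
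\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:finite}]
(i) Choose $\beta$ with $\gamma_\beta(\nu)-R/\beta\ge D_\nu(R)-\eps/2$. Use~\eqref{e:sort} and~\eqref{e:mart} with a smaller parameter $\eps'$ in place of $\eps$. The $h_t$ can be taken i.i.d., with values in $[0,\bar\rho]$ and mean $\gamma_\beta(\nu)$. For $T\ge C(1+\log(1/\alpha))$, Hoeffding's inequality gives $\sum_th_t\ge T(\gamma_\beta(\nu)-\eps')$ with probability at least $1-\alpha/2$. Markov's inequality applied to~\eqref{e:mart} then shows that, with probability at least $1-\alpha$, all trajectories satisfy
\[
\cE_{r,T}\ge\gamma_\beta(\nu)-\frac{R+\eps'}\beta-2\eps'-\frac{C'r^{-n}+\log(2/\alpha)}{\beta T}.
\]
For small $\eps'$ and large $C$, this is at least $D_\nu(R)-\eps$.

(ii) Take $\mathcal O$ from Lemma~\ref{l:observer} with $\eps/2$, and choose $\Sp_0$ as above, with accuracy $\tau$. Put $\beta=1/(4\tau)$. For $\iota\in\mathcal O$ and $\zeta\in(\Sp_0\cup\{*\})^d$, let $B=\{t<T:\zeta_{\iota_t}\ne*\}$. Whether $t\in B$ is determined by $u_0,\dots,u_{t-1}$. By~\eqref{e:slab}, the product
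\[
\prod_{t\in B}\sqrt{\kappa\beta}\,e^{-\beta\rho(\zeta_{\iota_t},u_t)}
\]
has expectation at most one. By Markov's inequality and a union bound, with probability at least $1-\alpha$ all pairs $(\iota,\zeta)$ satisfy
\[
\frac{|B|}2\log(\kappa\beta)-\beta\sum_{t\in B}\rho(\zeta_{\iota_t},u_t)\le\log\frac{|\mathcal O|(|\Sp_0|+1)^d}\alpha\le T(R+\eps),
\]
provided $C$ is large enough.

Given a trajectory, choose $\iota$ as in Lemma~\ref{l:observer}. To each of its clusters with $\sigma_{\min}^2(V_I)<\tau|I|$, assign a vector of $\Sp_0$ with total loss at most $2\tau|I|$. Assign $*$ to all other labels. Then $B$ is the union of the poorly excited clusters, and
\[
T(R+\eps)\ge\frac{|B|}2\big(\log(\kappa\beta)-1\big)=|B|\,\frac{R+\eps}\mu .
\]
Hence $|B|\le\mu T$.
\end{proof}

\end{document}
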